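\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{rem}{Remark}

\begin{document}
\pagestyle{plain}
\mainmatter

\title{The Bandwidth Cost of Full Secrecy in Minimum Storage Cooperative Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Suppose that any $k$ storage nodes of size $\alpha$ recover a file, and that a passive eavesdropper reads $l_1$ nodes and watches every repair at $l_2\geq1$ other nodes, where $l_1+l_2<k$. At most $(k-l_1-l_2)\alpha$ symbols can then be kept secret. Minimum storage cooperative regenerating (MSCR) codes fall short of this value, even when they are stable. We ask how much bandwidth is needed to reach it, when $t$ new nodes and $d\geq k$ helper nodes may use private randomness and exchange any fixed finite schedule of private messages.

\setlength{\parindent}{2em} We show that the MSCR bandwidth multiplied by
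\[
\pi=1+\min\Big\{\frac{l_2}{t},\ \frac{d-k+l_2}{d+t-l_2}\Big\}
\]
always suffices. Among all exact-repair codes, linear or not, this is optimal if $t=1$ or $d=k$. In all other cases it is optimal within the factor $\min\{1+\frac{t}{d-1},1+\frac{d-k}{d+t}\}$. The case $t=1$ determines the least secure repair bandwidth of rate-optimal secret sharing, for which Huang and Bruck had bounds about a factor of two apart. For the usual two-phase cooperative repair with private randomness, we prove that $(k-l_1-l_2)\alpha$ is attainable if and only if $l_2<t$, and we find the exact bandwidth region.
\end{abstract}

\section{INTRODUCTION}

A distributed storage system (DSS) keeps a file available by spreading coded pieces over many nodes and rebuilding the pieces that are lost. Each rebuild sends data to machines that may be compromised. Repair therefore has a cost in traffic and a cost in secrecy, and this paper studies how the first can pay for the second.

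\subsection{Regenerating Codes}

In the model of Dimakis et al. \cite{Dimakis}, each of $n$ nodes holds $\alpha$ symbols, any $k$ nodes determine the file, and a lost node is rebuilt from $d$ helper nodes. Minimum storage regenerating (MSR) codes store $k\alpha$ symbols and take $\alpha/(d-k+1)$ symbols from each helper, which is the least possible.

\subsection{Cooperative Regenerating Codes}

Cooperative repair \cite{Hu,Shum} rebuilds $t$ nodes together. Each new node first downloads from the helpers, and the new nodes then exchange data. At the minimum storage cooperative regenerating (MSCR) point, the size of each message and the total bandwidth are
\begin{equation}\label{mscr}
\beta=\frac{\alpha}{d-k+t},\qquad \gamma_0=t(d+t-1)\beta .
\end{equation}
Ye and Barg \cite{YeBarg} constructed exact-repair MSCR codes for all parameters. Ye \cite{Ye} reduced their node size, and Zhang and Zhang \cite{Zhang} gave scalar codes for $d\geq\max\{2k-1-t,k\}$.

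\subsection{Secrecy Concerns in DSSs}

The $\{l_1,l_2\}$-eavesdropper \cite{Pawar,Shah} reads $l_1$ nodes and observes the repairs of $l_2$ more. The size $B^{(s)}$ of a file hidden from it satisfies
\begin{equation}\label{full}
B^{(s)}\leq(k-l_1-l_2)\alpha .
\end{equation}
We call a code \emph{fully secure} if it attains (\ref{full}). Such a code has the least possible storage for its secure file.

{\bf Related work (secure regenerating codes):} Linear MSR codes attain at most the fraction $(1-\frac{1}{d-k+1})^{l_2}$ of (\ref{full}) \cite{Goparaju}, and this fraction is achievable \cite{Rawat,Rameshwar}. Koyluoglu et al. \cite{Koyluoglu} began the study of secure MSCR codes. K. Huang, Parampalli and Xian \cite{HPX}, whose paper is our starting point, observed that leakage accumulates as a node takes part in different repair groups. They introduced \emph{stable} codes, whose repair data depend only on the sender and the receiver. For $l_2\leq t\leq k$ they proved that stable MSCR codes have secrecy capacity $(k-l_1-l_2)(\alpha-l_2\beta)$. Their stable code, which has $d=k$, hides nothing once $l_2\geq t$. Stability thus stops the accumulation, but the loss from a single repair remains.

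{\bf Related work (secure repair protocols):} That loss can be avoided if the nodes use fresh randomness and talk to each other \cite{Herzberg,Laing}. W. Huang and Bruck \cite{HB} used packed secret sharing \cite{FY} to repair one node of a linear secret sharing scheme. If the ordinary repair bandwidth is $\Gamma$, their protocol uses at most $(\Gamma+\alpha)n/(n-l_2)$ symbols. For rate-optimal schemes, which are the fully secure codes with $l_1=0$, they proved the lower bound $(n-1)\Gamma/(2(n-l_2-1))$.

Tight bounds are known for the private computation of a sum. They cover the number of messages \cite{CK}, the size of groupwise keys \cite{ZhaoSun} and, most recently, the communication and randomness rates of interactive protocols \cite{Sun}. Repairing a scalar linear code with $t=1$ and $d=k$ is a summation, and we do not claim that case as new. For $d>k$ the inputs are dependent, and for $t>1$ there are several receivers with different outputs.

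{\bf Contributions:} We keep the eavesdropper of \cite{HPX}, which sees arbitrarily many repairs. Instead of fixing the bandwidth at $\gamma_0$, we require full secrecy and minimize the bandwidth. Repair is exact, and $l_2\geq1$.

1. For randomized two-phase repair, full secrecy is possible exactly when $l_2<t$. Theorem \ref{twophase} gives all feasible message sizes.

2. If all participants may communicate, bandwidth $\pi\gamma_0$ suffices for every $l_1+l_2<k$. It is optimal when $t=1$ or $d=k$, and always optimal within the factor $1+t/(d-1)$ (Theorem \ref{main}). In particular, the optimum for one failure is
\begin{equation}\label{single}
\frac{d\,(2d-k+1)}{(d+1-l_2)(d-k+1)}\,\alpha .
\end{equation}

3. Formula (\ref{single}) shows that the protocol of \cite{HB}, run on an MSR code, is optimal for one failure. Its extension to several failures is not always optimal. We give a masking protocol for MSCR codes that beats it by a factor which can approach two.

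The converse follows one entropy functional through the protocol. The functional is the fractional partition expression of Csisz\'ar and Narayan \cite{CN}, and related monotone quantities were used for three-party secure computation in \cite{DPP}. Our step is to evaluate it on the views of a repair, and to combine partitions for coalitions containing different numbers of new nodes. For $t\geq2$ and $d>k$, our upper and lower bounds on the total bandwidth do not coincide.

\subsection{Organization}

Section 2 fixes the model. Section 3 describes two secure repair protocols. Section 4 develops the entropy inequalities, and Section 5 derives the bandwidth theorems from them. Section 6 lists what remains open.

\section{PRELIMINARIES}

All random variables have finite alphabets. Entropies and message lengths are measured in $q$-ary symbols. We assume $\alpha>0$, $n\geq d+t$, $d\geq k$, $l_2\geq1$ and $l=l_1+l_2<k$.

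\vspace{0.2cm}
{\bf A. \emph{Repair Terminology}:} The secure file is $\mathbf f$. Node $v\in[1,n]$ stores $W_v$, where $H(W_v)\leq\alpha$; any stored key is part of $W_v$. We write $W_A=(W_v)_{v\in A}$ and $W=W_{[1,n]}$. Any $k$ nodes determine $\mathbf f$.

For each \emph{repair group} $C$ of size $t$ and each disjoint \emph{helper set} $D$ of size $d$, there is a protocol among the participants $P=C\cup D$. Each $v\in P$ draws fresh coins $\rho_v$, independent of everything else. The \emph{view} $Z_v$ is initially $(W_v,\rho_v)$ for a helper and $\rho_v$ for a new node. The protocol is a fixed finite sequence of steps. In each step one participant sends a function of its view to another, who appends it to its own view. At the end, $Z_i$ must determine $W_i$ for every $i\in C$. Afterwards each node retains only its content.

The \emph{bandwidth} $\gamma$ is the total length of the messages. We let $\tau(A,B)$ be the total length of those sent from a node in $A$ to a node in $B$.

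A protocol is \emph{two-phase} with sizes $(\beta_1,\beta_2)$ if each helper sends $\beta_1$ symbols to each new node, after which the new nodes simultaneously send $\beta_2$ symbols to each other.

\vspace{0.2cm}
{\bf B. \emph{Parameter Notations}:} Besides (\ref{mscr}), we use
\[
N=d+t,\qquad r=d-k,\qquad R=r+t,\qquad z=l_2,\qquad h=N-z .
\]
Thus $\alpha=R\beta$, $h-R=k-z\geq1$, and
\begin{equation}\label{pi}
\pi=1+\min\Big\{\frac zt,\ \frac{r+z}{h}\Big\}.
\end{equation}
We write $(x)_+=\max\{x,0\}$.

\vspace{0.2cm}
{\bf C. \emph{Eavesdropping Model}:} The eavesdropper chooses disjoint sets $E$ and $F$ of sizes $l_1$ and $l_2$, and reads $W_{E\cup F}$. During an arbitrary fixed finite sequence of repairs, it also sees the view of each node of $F$ that takes part, whether as a new node or as a helper. For deterministic two-phase repair this is the model of \cite{HPX}.

\vspace{0.2cm}
{\bf D. \emph{Security Consideration}:} We ask for equality in (\ref{full}).

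\begin{definition}
(Fully Secure Code): A code with its repair protocols is fully secure if $H(\mathbf f)=(k-l)\alpha$ and $\mathbf f$ is independent of the observations of every $\{l_1,l_2\}$-eavesdropper.
\end{definition}

\section{TWO SECURE REPAIR PROTOCOLS}

Our codes are linear MDS array codes of dimension $k$ and length $n'=n+k-l$. A uniformly random codeword $c$ is used. Its first $n$ blocks are stored, and its last $k-l$ blocks form $\mathbf f$. Then $H(\mathbf f)=(k-l)\alpha$, any $k$ nodes determine $\mathbf f$, and any $l$ nodes are independent of $\mathbf f$. All coins are uniform on vector spaces.

\begin{lemma}\label{shift}
Suppose the following holds for every repair, every $L\subseteq P$ with $|L|\leq z$, and every codeword $\Delta$ that vanishes on $L$: there is a translation of the coins which, together with $c\mapsto c+\Delta$, leaves the final views $Z_L$ unchanged. Then the code is fully secure.
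\end{lemma}

\begin{proof}
Take $L=F\cap P$. Translations preserve the law of the coins, so the law of $Z_L$ given $c$ depends only on $W_F$. Repair is exact and coins are fresh, so the same is true jointly for any sequence of repairs. Hence the observed views are independent of $\mathbf f$ given $W_{E\cup F}$, which is itself independent of $\mathbf f$. \qed
\end{proof}

\subsection{The Underlying MSCR Code}

We use the code of Ye \cite{Ye}, and recall it because Protocol B depends on its form.

\vspace{0.2cm}
$\bullet$ {\bf Coding Scheme:} Let $s=r+1$ and $q\geq sn'$. Choose distinct $\omega_{v,e}\in\mathbb F_q$ for $v\in[1,n']$ and $e\in\mathbb Z_s$. For $a\in\mathbb Z_s^{n'}$, let $\mathcal C_a$ be the $[n',k]$ MDS code of all $u\in\mathbb F_q^{n'}$ with
\begin{equation}\label{check}
\sum_{v=1}^{n'}\omega_{v,a_v}^{\,j}\,u_v=0,\qquad 0\leq j<n'-k .
\end{equation}
A \emph{layer} consists of one word of $\mathcal C_a$ for each $a$. A codeword consists of $r$ common layers $c^1,\dots,c^r$ and $t$ reserved layers. Node $v$ holds coordinate $v$ of every word, so $\beta=s^{n'}$ and $\alpha=R\beta$.

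\vspace{0.2cm}
$\bullet$ {\bf Repair Strategy:} Assign the reserved layers bijectively to the nodes of $C$, and write $c^{[i]}$ for the layer of $i$. With $\mathbf 1_i$ the $i$th unit vector, put
\begin{equation}\label{data}
S_v^i(a)=c_v^{[i]}(a)+\sum_{e=1}^{r}c_v^{e}(a+e\mathbf 1_i).
\end{equation}
Helper $b$ sends the $\beta$ symbols $S_b^i$ to node $i$. Adding the checks (\ref{check}) of the $s$ words in (\ref{data}) gives, for $0\leq j<n'-k$,
\begin{equation}\label{sum}
\sum_{v\neq i}\omega_{v,a_v}^{\,j}S_v^i(a)+\omega_{i,a_i}^{\,j}c_i^{[i]}(a)
+\sum_{e=1}^{r}\omega_{i,a_i+e}^{\,j}\,c_i^e(a+e\mathbf 1_i)=0 .
\end{equation}
These are the checks of an MDS code of length $n'-1+s$ and dimension $k-1+s=d$. So node $i$ recovers its own symbols in the common layers and in $c^{[i]}$. It also recovers $S_v^i$ for each $v\in C\setminus\{i\}$ and sends it to $v$. Node $v$ subtracts its common symbols and obtains its part of $c^{[i]}$. The bandwidth is $\gamma_0$.

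\subsection{Protocol A: Relaying Shares}

This is the protocol of \cite{HB}, applied to $t$ outputs at once. Suppose each helper $b$ has a linear function $S_b$ of $W_b$ with $\mu$ symbols, and that $W_i=\Psi_i\big((S_b)_{b\in D}\big)$ for linear maps $\Psi_i$, $i\in C$. The code above has $\mu=t\beta$.

Choose a relay set $Q\subseteq P$ with $|Q|>z$, and distinct points $\xi_v\in\mathbb F_q$ for $v\in Q$. The system stores $|Q|-z$ independent codewords, indexed by $m$.

\vspace{0.2cm}
\emph{\textbf{Step 1}}. Helper $b$ draws a uniform polynomial $\rho_b(X)$ of degree less than $z$ with coefficients in $\mathbb F_q^{\mu}$. It forms
\[
g_b(X)=\rho_b(X)+\sum_{m=0}^{|Q|-z-1}S_b^{(m)}X^{z+m}
\]
and gives $g_b(\xi_v)$ to each $v\in Q$.

\emph{\textbf{Step 2}}. Each $v\in Q$ gives $\Psi_i\big((g_b(\xi_v))_{b\in D}\big)$ to each $i\in C$.

\emph{\textbf{Step 3}}. Node $i$ interpolates $\Psi_i\big((g_b(X))_{b\in D}\big)$, which has degree less than $|Q|$. Its coefficient of $X^{z+m}$ is $W_i^{(m)}$.

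\vspace{0.2cm}
Nothing is transmitted when a node gives a value to itself.

\begin{lemma}\label{relay}
Protocol A is fully secure. With $Q=P$ and $\mu=t\beta$, its bandwidth per stored codeword is $(1+\frac{r+z}{h})\gamma_0$.
\end{lemma}

\begin{proof}
Let the codewords $\Delta^{(m)}$ vanish on $L$, and put $e_b(X)=\sum_m S_b(\Delta^{(m)})X^{z+m}$. Let $\bar e_b$ be the remainder of $e_b$ modulo $\prod_{v\in L\cap Q}(X-\xi_v)$. Its degree is less than $z$. Translate $\rho_b$ by $-\bar e_b$, so that $g_b$ changes by $e_b-\bar e_b$.

For a helper $b\in L$ we have $e_b=0$, so its coins do not change. Each $e_b-\bar e_b$ vanishes at $\xi_v$ for $v\in L\cap Q$, so the values received by $L$ in Step 1 do not change. For $i\in L\cap C$ we have $\Psi_i((e_b)_b)=\sum_m\Delta_i^{(m)}X^{z+m}=0$. Taking remainders commutes with $\Psi_i$, so also $\Psi_i((\bar e_b)_b)=0$. Hence the values received by $i$ in Step 2 do not change, and Lemma \ref{shift} applies.

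With $Q=P$, repairing $h$ codewords takes $(N-1)(dt\beta+t\alpha)=(d+R)\gamma_0$ symbols, and $d+R=h+r+z$. \qed
\end{proof}

\subsection{Protocol B: Masking the Reserved Layers}

Hiding a recovery behind random codewords is an idea from proactive secret sharing \cite{Herzberg}. We show that $z$ random layers hide the whole repair of Section 3.1, although a codeword has $R$ layers.

Choose a set $J\subseteq D$ of $z$ helpers. Let $(G_{ig})_{i\in C,g\in J}$ be a Cauchy matrix, so that all its square submatrices are invertible. It exists because $t+z\leq n\leq q$.

\vspace{0.2cm}
\emph{\textbf{Step 1}}. Each $g\in J$ draws a uniformly random layer $\rho^g$, and sends each other participant $v$ its $\beta$ symbols $\rho_v^g$.

\emph{\textbf{Step 2}}. The participants run the repair of Section 3.1 on the codeword in which each $c^{[i]}$ is replaced by $c^{[i]}+\sum_{g\in J}G_{ig}\rho^g$.

\emph{\textbf{Step 3}}. Each new node removes the masks, using what it received in Step 1.

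\begin{lemma}\label{mask}
Protocol B is fully secure and has bandwidth $(1+\frac zt)\gamma_0$.
\end{lemma}

\begin{proof}
Step 1 costs $z(N-1)\beta=\frac zt\gamma_0$, and Step 2 costs $\gamma_0$.

Let $\Delta$ vanish on $L$, and put $m=|L\cap C|$. For $i\in L\cap C$, let $\delta_v^i(a)$ be the value of (\ref{data}) on $\Delta$. Since $\Delta_i=0$, equation (\ref{sum}) shows that $\delta^i(a)\in\mathcal C_a$. So $\delta^i$ is a layer, and it vanishes on $L$.

At most $z-m$ helpers lie in $L$, so $|J\setminus L|\geq m$. By the Cauchy property, there are linear combinations $\eta^g$ of the layers $\delta^i$ with
\[
\sum_{g\in J\setminus L}G_{ig}\eta^g=\delta^i\qquad\text{for all }i\in L\cap C .
\]
Translate $\rho^g$ by $-\eta^g$ for $g\in J\setminus L$.

The coins of $L$ do not change. The messages to $L$ in Step 1 do not change, because each $\eta^g$ vanishes on $L$. The download of $i\in L\cap C$ from helper $b$ changes by $\delta_b^i-\delta_b^i=0$. The exchanged data received by $i$ are functions of $W_i$ and $(\rho_i^g)_{g\in J}$, so they do not change either. Lemma \ref{shift} applies. \qed
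\end{proof}

\begin{rem}
The reserved layer of a node may depend on the repair group, so the underlying code need not be stable. This causes no accumulation, since no repair tells $L$ anything about the codeword beyond $W_L$.
\end{rem}

\section{INFORMATION THEORETIC FEATURES OF FULLY SECURE CODES}

In this section the code is any fully secure code, possibly nonlinear. We fix one repair $(C,D)$.

\subsection{Properties of the Stored Data}

\begin{lemma}\label{mds}
For every $A\subseteq[1,n]$ we have $H(W_A)=\min\{|A|,k\}\alpha$. For $L\subseteq P$ with $|L|\leq z$, the final views satisfy
\begin{equation}\label{private}
H(W_v|Z_L)=\alpha\quad(v\notin L),\qquad H(W|Z_L)=(k-|L|)\alpha .
\end{equation}
\end{lemma}

\begin{proof}
Let $K\supseteq L$ have size $k$, and let $v\in K\setminus L$. Choose disjoint $E,F\subseteq K\setminus\{v\}$ of sizes $l_1,l_2$ with $L\subseteq F$. Put $T=K\setminus(E\cup F)$ and $V=(W_{E\cup F},Z_L)$. Secrecy and reconstruction give
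\[
(k-l)\alpha=H(\mathbf f|V)=I(\mathbf f;W_T|V)=H(W_T|V)-H(W_T|\mathbf f,V).
\]
Since $|T|=k-l$, we get $H(W_T|V)=|T|\alpha$ and $H(W_T|\mathbf f,V)=0$. The first equality implies
\begin{equation}\label{last}
H(W_v|W_{K\setminus\{v\}},Z_L)=\alpha .
\end{equation}

Take $L=\emptyset$ first. By (\ref{last}), any $k$ nodes are independent and have entropy $\alpha$ each. By the second equality, every node is a function of $\mathbf f$ and any $l$ other nodes. So any $k$ nodes determine $W$, which proves the first claim.

For general $L$, the first part of (\ref{private}) follows from (\ref{last}). The chain rule and (\ref{last}) give $H(W_{K\setminus L}|Z_L)\geq(k-|L|)\alpha$. The reverse bound on $H(W|Z_L)$ holds because $Z_L$ determines $W_L$. \qed
\end{proof}

\subsection{An Inequality for Interactive Repair}

Call $L$ the observed nodes and $U=P\setminus L$ the unobserved nodes. A \emph{fractional partition} of $U$ gives weights $\lambda_B\geq0$ to the nonempty sets $B\subseteq U$, with $\sum_{B\ni v}\lambda_B=1$ for each $v\in U$.

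\begin{lemma}\label{potential}
Let $|L|\leq z$, and let $\lambda$ be a fractional partition of $U$ supported on sets of size at most $R$. Then
\begin{equation}\label{key}
\sum_B\lambda_B\,\tau(B,U\setminus B)\ \geq\ \alpha\Big(\sum_B\lambda_B\,(|B\cap D|-r)_+-|L\cap C|\Big).
\end{equation}
\end{lemma}

\begin{proof}
At each moment of the protocol, define from the current views
\[
\Phi=H(Z_P|Z_L)-\sum_B\lambda_BH(Z_P|Z_{P\setminus B}).
\]

\textbf{1}. \emph{Initial value.} The coins are independent. They contribute $\sum_{v\in U}H(\rho_v)$ to the first term and the same amount to the sum, so they cancel. By Lemma \ref{mds}, $H(W_D|W_{D\setminus B})=(|B\cap D|-r)_+\alpha$. Hence
\begin{equation}\label{start}
\Phi_{\rm start}=(k-|L\cap D|)\alpha-\alpha\sum_B\lambda_B(|B\cap D|-r)_+ .
\end{equation}

\textbf{2}. \emph{One message.} Suppose $u$ sends $M$ to $v$, and let $Z$ denote the views just before. The entropy $H(Z_A)$ increases by $H(M|Z_A)$ if $v\in A$ and $u\notin A$, and is unchanged otherwise. In particular $H(Z_P)$ is unchanged. So $\Phi$ changes by
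\[
\sum_{B:\ u\in B,\ v\notin B}\lambda_BH(M|Z_{P\setminus B})\ -\ \mathbf 1_{\{v\in L\}}H(M|Z_L).
\]
If $v\in L$, this is at most $0$, because $L\subseteq P\setminus B$ and the sets containing $u$ have total weight at most $1$. If $v\in U$, it is at most $H(M)\sum_{B:\,u\in B,\,v\notin B}\lambda_B$. Summing over all messages gives
\begin{equation}\label{growth}
\Phi_{\rm end}-\Phi_{\rm start}\leq\sum_B\lambda_B\,\tau(B,U\setminus B).
\end{equation}

\textbf{3}. \emph{Final value.} Now $Z_v$ determines $W_v$ for every $v\in P$. If $\lambda_B>0$ then $|P\setminus B|\geq k$, so $Z_{P\setminus B}$ determines $W$. Order $U$, and let $Z_{<v}$ be the views of the nodes of $U$ before $v$. The chain rule gives
\[
H(Z_P|Z_{P\setminus B})=H(Z_B|Z_{P\setminus B},W)\leq\sum_{v\in B}H(Z_v|Z_{<v},Z_L,W).
\]
With the weights $\lambda_B$, the right-hand sides add up to $H(Z_U|Z_L,W)$. Also $H(Z_P|Z_L)=H(W|Z_L)+H(Z_U|Z_L,W)$. Therefore, by (\ref{private}),
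\[
\Phi_{\rm end}\geq H(W|Z_L)=(k-|L|)\alpha .
\]
Together with (\ref{start}) and (\ref{growth}), this gives (\ref{key}). \qed
\end{proof}

\begin{rem}
No message sent to or by an observed node appears in (\ref{key}). Such messages cannot increase $\Phi$, however long they are.
\end{rem}

\subsection{Two Choices of Partition}

Define the normalized average traffic
\[
x=\frac{\tau(D,D)}{d(d-1)\beta},\qquad y=\frac{\tau(D,C)+\tau(C,D)}{dt\beta}.
\]
The total length of the messages sent or received by helpers is
\begin{equation}\label{helper}
\gamma_D=\big(d(d-1)x+dty\big)\beta\leq\gamma .
\end{equation}

\begin{lemma}\label{two}
For every $L\subseteq P$ of size $z$,
\begin{equation}\label{inside}
\tau(U,U)\geq t(h-1)\beta .
\end{equation}
Moreover, if $0\leq m\leq\min\{z,t\}$ and $p=d-z+m\geq R$, then
\begin{equation}\label{split}
p(p-R)x+p(t-m)y\geq pt-mR .
\end{equation}
\end{lemma}

\begin{proof}
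On a set of size $p\geq R$, give every $R$-subset the weight $\binom{p-1}{R-1}^{-1}$. This is a fractional partition of total weight $p/R$. For $u\neq v$, the subsets containing $u$ but not $v$ have total weight $(p-R)/(p-1)$.

\vspace{0.2cm}
\textbf{1}. Use this partition on $U$, which has size $h>R$. An $R$-subset $B$ has $|B\cap D|-r=t-|B\cap C|\geq0$. Also $\sum_B\lambda_B|B\cap C|=|U\cap C|$. So (\ref{key}) reads
\[
\frac{h-R}{h-1}\,\tau(U,U)\geq\alpha\Big(\frac{th}{R}-|U\cap C|-|L\cap C|\Big)=t(h-R)\beta ,
\]
which is (\ref{inside}).

\vspace{0.2cm}
\textbf{2}. Let $L$ consist of $m$ new nodes and $z-m$ helpers, so that $|U\cap D|=p$. Use the above partition on $U\cap D$, and give weight $1$ to $U\cap C$ if it is nonempty. Note that $|U\cap C|\leq t\leq R$. The right side of (\ref{key}) is $(pt-mR)\beta$.

On the left side, a message between two helpers of $U$ has weight $(p-R)/(p-1)$. A message between a helper and a new node of $U$ has weight $1$ in either direction. All other messages have weight $0$. Averaged over all such $L$, the first two kinds have total lengths $p(p-1)x\beta$ and $p(t-m)y\beta$. This gives (\ref{split}). If $p=1$, then $R=1$ and the first kind is absent. \qed
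\end{proof}

\section{MAIN RESULTS ON SECURE REPAIR BANDWIDTH}

We first treat two-phase repair, then arbitrary protocols, and end with some numerical cases.

\subsection{Two-Phase Repair}

\begin{theorem}\label{twophase}
Let $l_2\geq1$, $l_1+l_2<k\leq d$, $n\geq d+t$ and $t'=\min\{t,k\}$. A fully secure code with two-phase repair exists if and only if $l_2<t$. In that case every such code satisfies
\begin{equation}\label{region}
\beta_1\geq\frac{t'\alpha}{(d-k+t')(t-l_2)},\qquad \beta_2\geq\frac{\alpha}{t-l_2},
\end{equation}
and some linear code attains both bounds.
\end{theorem}

\begin{proof}
\textbf{1}. Take $L\subseteq C$ of size $\min\{z,t\}$, and let $Y_b$ be the messages from helper $b$ to $L$. By (\ref{private}), $Y_b$ is independent of $W_b$. It is a function of $(W_b,\rho_b)$, and the coins are independent. So, given $W$, the variables $Y_b$ are independent, and their laws do not depend on $W$. Consequently, for every $A\subseteq D$,
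\begin{equation}\label{indep}
(Y_{D\setminus A},\rho_A,\rho_C)\ \text{ is independent of }W .
\end{equation}

For $i\in L$, the content $W_i$ is determined by $Y_D$, $\rho_C$ and the messages from $C\setminus L$ to $i$. Thus (\ref{indep}) with $A=\emptyset$ gives $\alpha\leq(t-|L|)\beta_2$. This forces $z<t$ and proves the second bound.

Now take $|A|=k-t'$. Lemma \ref{mds} and (\ref{indep}) give
\[
H(W_C|W_A,Y_{D\setminus A},\rho_A,\rho_C)=H(W_C|W_A)=t'\alpha .
\]
The conditioning variables on the left, together with the messages from $D\setminus A$ to $C\setminus L$, determine $W_C$. Hence $t'\alpha\leq(r+t')(t-z)\beta_1$.

\vspace{0.2cm}
\textbf{2}. If $z<t$, Protocol A with $Q=C$ is two-phase. Per stored codeword, its sizes are $\mu/(t-z)$ and $\alpha/(t-z)$. For $t\leq k$, the code of Section 3.1 has $\mu=t\alpha/R$, as required. For $t>k$, let a codeword consist of $d$ words of a scalar $[n',k]$ MDS code. Order the helpers cyclically, and decode the $j$th word from the $k$ consecutive helpers starting at the $j$th. Then $\alpha=d$ and $\mu=k=k\alpha/d$, as required. \qed
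\end{proof}

\subsection{Arbitrary Repair Protocols}

\begin{theorem}\label{main}
Let $l_2\geq1$, $l_1+l_2<k\leq d$ and $n\geq d+t$. Let $\gamma_0$ and $\pi$ be given by (\ref{mscr}) and (\ref{pi}).

\begin{enumerate}
\item[(a)] Some linear fully secure code performs every repair in at most three rounds, with bandwidth $\pi\gamma_0$.

\item[(b)] Every repair of every fully secure code has
\[
\gamma\ \geq\ \max\Big\{\frac{d-1}{d+t-1},\ \frac{d+t}{2d-k+t}\Big\}\,\pi\gamma_0 .
\]

\item[(c)] If $t=1$ or $d=k$, every such repair has $\gamma\geq\pi\gamma_0$. The optimum is therefore (\ref{single}) for $t=1$, and
\[
\frac{(k+t)(k+t-1)}{k+t-l_2}\,\alpha\qquad\text{for }d=k .
\]

\item[(d)] If $t\leq l_2\leq k-t$, the least possible value of the helper traffic $\gamma_D$ is
\[
\frac{dt\,(2d-k+2t-1)}{d+t-l_2}\,\beta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemmas \ref{relay} and \ref{mask}, by taking the cheaper protocol. The lower bounds are proved in three steps.

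\vspace{0.2cm}
\textbf{1}. \emph{All parameters.} Average (\ref{inside}) over all $L\subseteq P$ of size $z$. A given message has both ends in $U$ with probability $h(h-1)/(N(N-1))$. Hence
\[
\gamma\geq\frac{tN(N-1)}{h}\beta=\frac Nh\gamma_0\geq\frac{N}{N+r}\,\pi\gamma_0 ,
\]
where we used $\pi\leq(N+r)/h$. This is the second bound in (b). For $r=0$ it proves the case $d=k$ of (c), where $\pi=N/h$ because $h>t$.

\vspace{0.2cm}
\textbf{2}. \emph{The case $z\geq t$.} First let all new nodes be observed. Inequality (\ref{split}) with $m=t$ and $p=h$ gives
\begin{equation}\label{x}
x\geq t/h .
\end{equation}

If $z\leq k-t$, we may also take $m=0$ and $p=d-z\geq R$. This gives $(d-z-R)x+ty\geq t$. By (\ref{helper}) and (\ref{x}),
\begin{equation}\label{exact}
\gamma_D/\beta\ \geq\ dt+d(z+R-1)x\ \geq\ dt\Big(1+\frac{z+R-1}{h}\Big).
\end{equation}
Protocol A with $Q=P$ has $x=t/h$ and $y=(t+R)/h$, so it attains (\ref{exact}). This proves (d).

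If $z>k-t$, take $m=z-k+t$ instead. Then $0<m<t$ and $p=R$, so (\ref{split}) gives $y\geq1$. With (\ref{x}) we get
\[
\gamma_D/\beta\geq dt\Big(1+\frac{d-1}{h}\Big).
\]

Both $z+R-1$ and $d-1$ are at least $r+z$. So in either case
\[
\gamma\geq dt\Big(1+\frac{r+z}{h}\Big)\beta\geq dt\pi\beta .
\]
This implies the first bound in (b), which says $\gamma\geq(d-1)t\pi\beta$. If $t=1$, then $z\geq t$ always holds and $d\beta=\gamma_0$. Also $zh\geq z(r+1)\geq r+z$, so $\pi=(N+r)/h$. This proves the case $t=1$ of (c).

\vspace{0.2cm}
\textbf{3}. \emph{The case $z<t$.} It remains to prove $\gamma\geq(d-1)t\pi\beta$. Now $h-1\geq d$, and we use only sets $L\subseteq C$ of size $z$. Since $t\pi\leq t+z$, the bound $\gamma\geq d(t+z)\beta$ is sufficient whenever it holds.

Suppose $t\geq k$, so that $R\geq d$. Each new node must receive at least $\alpha\geq d\beta$ symbols, and messages received by $L$ are not counted in $\tau(U,U)$. By (\ref{inside}), $\gamma\geq t(h-1)\beta+zd\beta\geq d(t+z)\beta$.

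Suppose $t<k$, so that $R<d$. If $y\geq1$, the traffic between $L$ and $D$ averages $zdy\beta\geq zd\beta$ over the choices of $L$. Adding (\ref{inside}) again gives $\gamma\geq d(t+z)\beta$.

Finally, suppose $t<k$ and $y<1$. The messages from $D$ to $C$, together with $\rho_C$, determine $W_C$. Thus $dty\beta\geq t\alpha$, that is, $y\geq R/d$. So we can write
\[
y=1-\theta\,\frac{d-R}{d},\qquad 0<\theta\leq1 .
\]
Inequality (\ref{split}) with $m=z$ and $p=d$ becomes
\[
d(d-R)x\geq dt-zR-d(t-z)y=(d-R)\big((1-\theta)z+\theta t\big).
\]
Substituting in (\ref{helper}), we obtain
\begin{align*}
\gamma/\beta&\geq(d-1)\big((1-\theta)z+\theta t\big)+dt-\theta t(d-R)\\
&=dt+(1-\theta)(d-1)z+\theta t(R-1).
\end{align*}
Here $R-1\geq r+z\geq(d-1)(r+z)/h$. Therefore
\[
\gamma/\beta\geq dt+(d-1)\min\Big\{z,\ \frac{t(r+z)}{h}\Big\}\geq(d-1)t\pi .
\]
This completes the proof of (b). \qed
\end{proof}

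\begin{rem}
By (a) and (b), the optimum is $(1+o(1))\pi\gamma_0$ whenever $t/d\to0$, uniformly in the other parameters. For fixed $t$ and $l_2$, with $d\to\infty$ and $k/d\to\kappa$, full secrecy multiplies the MSCR bandwidth by $1+\min\{l_2/t,\,1-\kappa\}$ in the limit. So relaying is asymptotically optimal at high rate, and masking is asymptotically optimal when $\kappa<1-l_2/t$.
\end{rem}

\begin{rem}\label{notexact}
Part (c) does not extend to all parameters. For $t>k$, run Protocol A with $Q=P$ on the second code in the proof of Theorem \ref{twophase}. It costs $(N-1)(k+t)R\beta/h$. We have
\[
t(d+R)-(k+t)R=r(t-k),\qquad (t+z)h-(k+t)R=(k-z)(z-r).
\]
So this cost is less than $\pi\gamma_0$ when $t>k$ and $0<d-k<l_2$.
\end{rem}

\subsection{Specific Calculations}

We take $l_1=0$ in all three cases.

\vspace{0.2cm}
\emph{\textbf{Case 1}}. Let $(k,d,t,l_2)=(10,13,1,3)$. A linear MSR code repairs with $3.25\alpha$ symbols and hides at most $7(3/4)^3\alpha\approx2.95\alpha$ \cite{Goparaju}. Hiding $7\alpha$ costs exactly $\frac{221}{44}\alpha\approx5.02\alpha$. The bandwidth per secure symbol falls from at least $1.10$ to about $0.72$.

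\vspace{0.2cm}
\emph{\textbf{Case 2}}. Let $(k,d,t)=(6,6,3)$. The stable code of \cite{HPX} repairs with $8\alpha$ symbols. It hides $\frac43\alpha$ when $l_2=2$, and nothing when $l_2=3$. The full values $4\alpha$ and $3\alpha$ cost exactly $\frac{72}{7}\alpha$ and $12\alpha$, respectively.

\vspace{0.2cm}
\emph{\textbf{Case 3}}. Let $(k,d,t,l_2)=(10,100,5,1)$, so that $\gamma_0\approx5.47\alpha$. Protocol A with $Q=P$ costs about $10.26\alpha$, and Protocol B about $6.57\alpha$. No fully secure code can use less than $6.25\alpha$.

\section{CONCLUSION}

The secrecy that MSCR codes lose during repair can be recovered in full, with no extra storage, by multiplying the bandwidth by $\pi$. This factor is optimal over all codes and protocols in our model when $t=1$ or $d=k$, and asymptotically optimal when $t=o(d)$. If repair must keep its usual two phases, full secrecy requires $l_2<t$, and the message sizes in (\ref{region}) are optimal.

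Two questions remain. The first is the exact total bandwidth for $t\geq2$ and $d>k$; Remark \ref{notexact} shows that it is sometimes below $\pi\gamma_0$. The second concerns the node size, which is exponential in $n$ in the code of Section 3.1 when $d>k$. We do not know how small it can be at the same bandwidth.

\end{document}
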